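\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\fh}{f_{D,\widehat D}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Collocation Budgets for Two-Stage Sampled\\ Physics-Informed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In physics-informed regression, a function $f$ is learned from $n$ noisy values of $f$ and from the values of $\cD f$ at $M$ collocation nodes, where $\cD$ is a differential operator. We determine how many nodes are needed. For every constant-coefficient operator, on domains with piecewise algebraic boundary and with uniformly drawn nodes, we find the minimax rate over a Sobolev ball jointly in $n$, $M$ and the noise level at the nodes. Exact evaluations are included, and the upper and lower bounds agree up to constants. The rate is attained by a multi-penalty scheme whose second penalty carries the collocation data. It gives the precise budget at which collocation starts to help, and the budget at which it is as good as knowing the equation everywhere. For elliptic equations we also prove that no adaptive placement improves the rate, and that with exact evaluations every fixed set of nodes needs a polynomially larger budget than random nodes do.
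\end{abstract}

\section{Introduction}\label{sec1}

Measurements of a physical field are often scarce, while an equation $\cD f=g$ for the field is available. Physics-informed methods \cite{raissi} use both kinds of information, and in practice they involve two sampling stages. The first-stage sample $D=\{(x_i,y_i)\}_{i=1}^n$ consists of noisy values of the regression function $f_\rho$ on a domain $\Omega\subset\mathbb R^d$. The second-stage sample $\widehat D=\{(z_j,w_j)\}_{j=1}^M$ consists of values of the source term $g_\rho=\cD f_\rho$ at collocation nodes $z_j$. These values are exact when the source term can be computed, and noisy when it is measured. The usual estimator minimizes
\begin{equation}\label{plain}
\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\lambda_1\|f\|_{H^s(\Omega)}^2+\frac{\lambda_2}{M}\sum_{j=1}^M\big(\cD f(z_j)-w_j\big)^2 .
\end{equation}

The two extreme budgets are much better understood than those in between. For $M=0$, the best squared error over a ball of $H^s(\Omega)$ has order $n^{-2s/(2s+d)}$. When the equation is known at every point, Doum\`eche \cite{dou26} showed that for elliptic and hyperbolic equations the rate becomes that of dimension $d-1$, namely $n^{-2s/(2s+d-1)}$. For finite $M$, learning rates for kernel schemes like \eqref{plain} are given in \cite{piks,fast}, and the concluding section of \cite{piks} asks when the two data sources influence each other, in either direction. To our knowledge the minimax rate in $(n,M)$ has remained open. So have the smallest budget that replaces full knowledge of the equation and the effect of the placement of the nodes.

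We approach these questions through an idea from distribution regression. Yu and Ho \cite{yuho} handle a two-stage sample and a second penalty together. They keep that penalty inside both the empirical and the population operator, and they separate the errors of the two stages by passing through a data-free function. Following this plan, we study the multi-penalty scheme
\begin{equation}\label{alg}
\fh=\arg\min_{f\in\cH_R}\bigg\{\frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\lambda_1\|f\|_{H^s(\Omega)}^2+\lambda_2\big\|V(\cD f-\hat g)\big\|_{L^2(\Omega)}^2\bigg\}.
\end{equation}
Here $\cH_R$ is a space of functions of frequency at most $R$, $\hat g$ is an unbiased estimate of $g_\rho$ built from $\widehat D$, and $V$ is a finite-rank operator that imposes the equation in weak form. All three are constructed in Section~\ref{sec4}.

The contributions are as follows. We show that \eqref{alg} attains the minimax rate for every constant-coefficient operator and all values of $n$, $M$ and the second-stage noise level. The second-stage sample enters the rate through a single number, so that exact values at random nodes are worth as much as noisy values at an explicit noise level. We deduce necessary and sufficient budgets for elliptic, transport, wave and heat equations. We answer the question of \cite{piks} in both directions for Sobolev classes. Finally, for elliptic equations we find the minimax rates for adaptively chosen nodes and for fixed nodes, and show that they differ. Section~\ref{sec3} places these results in the literature.

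\section{Notations, assumptions and main results}\label{sec2}

Let $d\ge2$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary lies in the zero set of a nonzero real polynomial $b$. Cubes, balls, cylinders and Lipschitz polyhedra are examples. We choose units so that $\overline\Omega$ lies in the open unit ball. Let $\cD=P(\partial)$ have real constant coefficients and order $m\ge1$, with principal part $P_m$, and put $p(\xi)=|P(i\xi)|$. The operator is elliptic if $P_m(\xi)\ne0$ for all real $\xi\neq0$. No boundary conditions are given.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|f\|_r^2=\sum_{|\alpha|\le r}\|\partial^\alpha f\|^2$. Fix an integer $s>\max\{m,d/2\}$ and set $t=s-m$. The \emph{regularity condition} is
\begin{equation}\label{reg}
\|f_\rho\|_s\le1 .
\end{equation}
The observations are
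\[
y_i=f_\rho(x_i)+\varepsilon_i\quad(1\le i\le n),\qquad w_j=g_\rho(z_j)+\tau\eta_j\quad(1\le j\le M),
\]
where $n,M\ge1$ and $0\le\tau\le1$. The $x_i$ have a common density with values in $[c_\rho,1/c_\rho]$ on $\Omega$, which the estimator need not know. Except in Theorem~\ref{thm5}, the $z_j$ are uniform on $\Omega$. The $\varepsilon_i$ and $\eta_j$ are standard normal, and all these variables are independent. The upper bounds use only the first two moments of the noise.

Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\Omega$, $P$, $s$ and $c_\rho$. The minimax risk is
\[
\cR(n,M,\tau)=\inf_{\hat f}\ \sup_{\|f_\rho\|_s\le1}E\|\hat f-f_\rho\|^2 .
\]
Our bounds are expressed through
\begin{equation}\label{quant}
\Lambda=\frac{M}{\tau^2+M^{-2t/d}},\qquad I(R)=\int_{|\xi|\le R}\frac{d\xi}{n+\Lambda p(\xi)^2},\qquad R_n=n^{\frac1{2s+d-1}} .
\end{equation}
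Note that $R_n^{-2s}=R_n^{d-1}/n=n^{-2s/(2s+d-1)}$. We begin with an error bound for our scheme.

\begin{thm}\label{thm1}
Assume \eqref{reg}. Let $1\le R\le R_n$, $\lambda_1=R^{-2s}$ and $\lambda_2\ge R$. Let $\cH_R$, $\hat g$ and $V$ be as in Section~\ref{sec4}, with the parameter $T$ of $V$ equal to $(n/\Lambda)^{1/2}$. Then
\[
E\|\fh-f_\rho\|^2\lesssim R^{-2s}+\frac{R^{d-1}}n+I(R).
\]
\end{thm}

Our main result is that the best choice of $R$ cannot be improved by any estimator.

\begin{thm}\label{thm2}
Uniformly in $n,M\ge1$ and $\tau\in[0,1]$,
\begin{equation}\label{rate}
\cR(n,M,\tau)\asymp\Psi:=n^{-\frac{2s}{2s+d-1}}+\inf_{R\ge1}\big\{R^{-2s}+I(R)\big\}.
\end{equation}
\end{thm}

Two thresholds follow from \eqref{rate}. The first depends only on the order of the equation, and the second also on its type. Below, $\Delta'$ is the Laplacian in the last $d-1$ variables.

\begin{thm}\label{thm3}
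Let $n\to\infty$, with $M$ and $\tau$ depending on $n$.

(i) $\cR(n,M,\tau)=o(n^{-2s/(2s+d)})$ if and only if $\Lambda\,n^{-(2t+d)/(2s+d)}\to\infty$. For $\tau=0$ the condition reads $M\,n^{-d/(2s+d)}\to\infty$.

(ii) For the operators in the table, $\cR(n,M,\tau)=O(n^{-2s/(2s+d-1)})$ if and only if $M_*=O(M)$, where
\[
M_*=\tau^2\Lambda_*+\Lambda_*^{\frac d{2t+d}},\qquad \Lambda_*=n^{1-\frac{\gamma}{2s+d-1}} .
\]
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Operator & Dimension & $\gamma$\\
\midrule
elliptic of order $m$ & $d<2m$ & $2m(d-1)/d$\\
elliptic of order $m$ & $d>2m$ & $2m-1$\\
transport, $\partial_1$ & $d\ge2$ & $0$\\
wave, $\partial_1^2-\Delta'$ & $d\ge3$ & $2$\\
heat, $\partial_1-\Delta'$ & $d=2,3,4$ & $2d/3$\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}

In the opposite direction, the two samples together estimate the source term at the rate of the better sample alone.

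\begin{thm}\label{thm4}
Uniformly in $n,M\ge1$ and $\tau\in[0,1]$,
\[
\inf_{\tilde g}\ \sup_{\|f_\rho\|_s\le1}E\|\tilde g-\cD f_\rho\|^2\asymp\min\Big\{n^{-\frac{2t}{2s+d}},\ \Lambda^{-\frac{2t}{2t+d}}\Big\}.
\]
\end{thm}

Lastly we optimize over the nodes as well. Let $\cR^{\rm ad}$ be the minimax risk when each $z_j$ may depend on $D$, on the earlier pairs $(z_l,w_l)$ and on independent randomness. Let $\cR^{\rm fix}$ be the minimax risk for the best deterministic set of $M$ nodes chosen before sampling.

\begin{thm}\label{thm5}
Assume $t>d/2$, so that $g_\rho$ is continuous.

(i) If $\cD$ is elliptic, or if $\tau\ge M^{-t/d}$, then $\cR^{\rm ad}(n,M,\tau)\asymp\Psi$.

(ii) If $\cD$ is elliptic, then
\[
\cR^{\rm fix}(n,M,0)\asymp n^{-\frac{2s}{2s+d-1}}+\min\Big\{n^{-\frac{2s}{2s+d}},\ \big(n^mM^t\big)^{-\frac2{2m+d}}\Big\}.
\]
\end{thm}

Thus, for an elliptic equation with exact evaluations and $d\ne2m$, the budget that gives the rate $n^{-2s/(2s+d-1)}$ has order
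\[
R_n^{\,d+\frac{(2m-d)_+}{2t+d}}\ \text{ for random or adaptive nodes},\qquad R_n^{\,d+\frac mt}\ \text{ for fixed nodes}.
\]
The first exponent is always smaller. For the Poisson equation in the plane with $s=4$, the rate $n^{-8/9}$ requires $n^{7/27}$ exact values at random nodes, $n^{1/3}$ exact values at fixed nodes, or $n^{7/9}$ values with noise level $\tau=1$.

\section{Related work and discussions}\label{sec3}

Doum\`eche, Bach, Biau and Boyer \cite{piml,pikl} recast physics-informed regression as a kernel method, with the residual penalized on the whole domain. In that setting, minimax rates under a modeling error are studied in \cite{dou26,when}. The first term of \eqref{rate} is the exact-physics rate found in \cite{dou26}. We prove what we need about it for a general operator, but our subject is the second term, which is the price of a finite budget.

For two samples, the closest works are \cite{piks,fast,apiks}. The first two give learning rates for kernel estimators under source conditions, and \cite{fast} shows under a further capacity condition that differential information improves the $L^2$ rate. The paper \cite{apiks} treats active selection and gives noiseless rates in the two budgets. These works allow general kernels. We specialize to Sobolev classes and constant coefficients, and obtain bounds that match for all $(n,M,\tau)$ and apply to all estimators. Regression with noisy derivative data goes back at least to Hall and Yatchew \cite{hall}. Elliptic problems with boundary data and no interior labels are treated in \cite{lu} for noisy source values and in \cite{bonito} for exact ones. Adaptive collocation is compared empirically with random collocation in \cite{wu}. Theorem~\ref{thm5}(i) concerns worst-case rates and does not rule out gains for particular targets.

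Our analysis of \eqref{alg} follows the plan of \cite{yuho}, which builds on \cite{guo}. There, the second penalty is a small perturbation of the first, because $\lambda_2$ is of order at most $\lambda_1$. Here it must dominate, since it is the source of the faster rate. We therefore compare quadratic forms, which allows any size of $\lambda_2$ (Lemma~\ref{lemA}). No estimate of \cite{yuho} is used in the proofs.

Several other ingredients are borrowed. Correcting an approximation by a Monte Carlo average, and hiding bumps between the nodes, are ideas of Bakhvalov \cite{bakh}. Heinrich \cite{heinrich} showed that randomization improves the complexity of solving elliptic problems from point values, and Theorem~\ref{thm5} is a counterpart in the presence of noisy labels. The multilevel recursion in Lemma~\ref{lemMC} follows Krieg \cite{krieg}. Comparing Gram determinants on nested sets, as in Lemma~\ref{lemsol}, is a device known from the study of harmonic functions \cite{li}. Gaussian priors are a standard route to lower bounds. The steps specific to our problem are Propositions~\ref{prosplit} and~\ref{profourier}. The first transfers filters from $\mathbb R^d$ to $\Omega$ at the cost of $O(R^{d-1})$ dimensions. The second shows that exact values at random nodes are no more informative than noisy ones.

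\section{Analysis and estimates on learning rates}\label{sec4}

This section proves Theorems~\ref{thm1}--\ref{thm4}. The upper bounds rest on the two-stage error decomposition
\begin{equation}\label{decomp}
\fh-f_\rho=(\fh-f_{\widehat D})+(f_{\widehat D}-f_R)+(f_R-f_\rho),
\end{equation}
where $f_R$ is data-free and $f_{\widehat D}$ depends only on the second-stage sample.

We collect some standard facts. There is an extension operator $\mathrm{Ext}$ bounded from $H^r(\Omega)$ to $H^r(\mathbb R^d)$ for all $r\le s$ \cite[Ch.~VI]{stein}. It yields $\|f\|_\infty\lesssim\|f\|^{1-d/(2s)}\|f\|_s^{d/(2s)}$. Let $\pi_X$ be the orthogonal projection of $L^2(\Omega)$ onto a subspace $X$, and let $\cP_N$ be the polynomials of degree at most $N$. Extension and polynomial approximation on a cube \cite{canuto} give
\begin{equation}\label{jackson}
\|f-\pi_{\cP_N}f\|\lesssim N^{-s}\|f\|_s .
\end{equation}

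The space $L^2(\Omega)$ has an orthonormal basis that is also an orthogonal basis of $H^s(\Omega)$. For $R\ge1$, let $\cH_R$ be the span of the basis functions with $\|\cdot\|_s\le R^s$. The projection $\Pi_R=\pi_{\cH_R}$ is orthogonal for both inner products, and
\begin{equation}\label{HR}
\|f\|_s\le R^s\|f\|\quad(f\in\cH_R),\qquad\|f-\Pi_Rf\|\le R^{-s}\|f\|_s\quad(f\in H^s(\Omega)).
\end{equation}
Hence $\|f\|_\infty^2\lesssim R^d\|f\|^2$ on $\cH_R$, so the kernel $K_R$ of $\Pi_R$ satisfies the first two bounds in
\begin{equation}\label{KR}
\sup_z\|K_R(z,\cdot)\|^2\lesssim R^d,\qquad\dim\cH_R\lesssim R^d,\qquad\|g-\Pi_Rg\|\lesssim R^{-t}\|g\|_t .
\end{equation}
For the third, split $\mathrm{Ext}\,g$ at frequency $R$ and apply \eqref{HR} to the low-frequency part.

We write $\langle f,v\rangle_D=n^{-1}\sum_if(x_i)v(x_i)$, with seminorm $\|\cdot\|_D$. For $T>0$ we put
\[
q(\xi)=\frac1{1+p(\xi)^2/T^2},\qquad G(R,T)=\int_{|\xi|\le R}q(\xi)\,d\xi ,
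\]
so that $I(R)=G(R,T)/n$ when $T^2=n/\Lambda$.

\subsection{Analysis of the upper bounds}

Let $\cA$ be the smallest number $\ge1$ such that, for all $f\in H^s(\Omega)$,
\begin{equation}\label{Adef}
\cA^{-1}\big(\|f\|^2+\lambda_1\|f\|_s^2\big)\le\|f\|_D^2+\lambda_1\|f\|_s^2\le\cA\big(\|f\|^2+\lambda_1\|f\|_s^2\big).
\end{equation}

\begin{lem}\label{lemA}
If $R_n^{-2s}\le\lambda_1\le1$, then $E\cA^2\lesssim1$. Moreover, \eqref{Adef} stays true when any nonnegative quadratic form is added to $\lambda_1\|f\|_s^2$ in all three members.
\end{lem}

\begin{proof}
The second claim holds because $\cA\ge1$. Choose $\kappa\ge1$ with $\|f\|_\infty\le\kappa\|f\|_s$, and let $u=\kappa^2/\lambda_1$. Then $\cA\le1+u$ always, and $u\le\kappa^2n^{2s/(2s+d-1)}$. If $u>n/9$, then $n$ and $u$ are bounded and we are done. Assume $u\le n/9$.

We use \cite[Theorem~7.7.1]{tropp}. If $X_i$ are independent centered symmetric matrices with $X_i\preceq uI$ and $\sum_iEX_i^2\preceq W$, then for $a\ge\|W\|^{1/2}+u/3$,
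\[
\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big\}\le\frac{4\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{a^2/2}{\|W\|+ua/3}\Big).
\]
Give a finite-dimensional subspace of $H^s(\Omega)$ the squared norm $Ef(x_1)^2+\lambda_1\|f\|_s^2$. Evaluation at $x$ is represented by a vector $k_x$ of squared norm at most $u$. The operator $\Sigma=E\,k_{x_1}\otimes k_{x_1}$ has $\Sigma\preceq I$ and $\operatorname{Tr}\Sigma\le u$. Take $X_i=\pm(k_{x_i}\otimes k_{x_i}-\Sigma)$ and $a=n/2$, and let $W/(nu)$ be $\Sigma$ with one top eigenvalue raised to $1$. Outside an event of probability at most $16ue^{-n/(10u)}$, all $f$ in the subspace satisfy
\[
\big|\|f\|_D^2-Ef(x_1)^2\big|\le\tfrac12\big(Ef(x_1)^2+\lambda_1\|f\|_s^2\big).
\]
An increasing sequence of subspaces with dense union extends this to $H^s(\Omega)$. Since $Ef(x_1)^2\asymp\|f\|^2$, we get $E\cA^2\lesssim1+u^3e^{-n/(10u)}\lesssim1$.
\end{proof}

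We now construct $\hat g$. For a function $g$ and a batch $J\subset\{1,\dots,M\}$, define the signed measure
\[
\nu(g,J)=g(z)\,dz+\frac{|\Omega|}{|J|}\sum_{j\in J}\big(w_j-g(z_j)\big)\delta_{z_j}.
\]
A bounded continuous map $z\mapsto\cB_z\in L^2(\Omega)$ acts on measures by $\cB\nu=\int_\Omega\cB_z\,d\nu(z)$, and on functions by viewing them as densities. The projection $\Pi_R$ is of this form.

Take disjoint batches $J_1,\dots,J_L$ with $|J_l|=C_02^{ld}$, where the integer $C_0$ is fixed in the next proof. Here $L\ge0$ is the largest number for which the total size is at most $M/2$. Let $J_*$ contain the remaining indices, and set
\[
g_0=0,\qquad g_l=\Pi_{2^l}\,\nu(g_{l-1},J_l)\quad(1\le l\le L),\qquad\hat g=\nu(g_L,J_*).
\]

\begin{lem}\label{lemMC}
Under \eqref{reg}, every such deterministic $\cB$ satisfies $E\|\cB(\hat g-g_\rho)\|^2\lesssim\Lambda^{-1}\sup_z\|\cB_z\|^2$.
\end{lem}

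\begin{proof}
Let $g$ be independent of the batch $J$. Given $g$, the element $\cB\nu(g,J)$ is an average of $|J|$ independent terms with mean $\cB g_\rho$. Therefore
\begin{equation}\label{MC}
E\|\cB\nu(g,J)-\cB g_\rho\|^2\le\frac{|\Omega|}{|J|}\big(E\|g-g_\rho\|^2+|\Omega|\tau^2\big)\sup_z\|\cB_z\|^2 .
\end{equation}
Put $e_l=E\|g_l-g_\rho\|^2$, and recall that $\|g_\rho\|_t\lesssim1$. By \eqref{KR} and \eqref{MC}, for a large enough $C_0$,
\[
e_l\le C2^{-2tl}+2^{-2t-1}(e_{l-1}+\tau^2).
\]
Induction gives $e_l\lesssim2^{-2tl}+\tau^2$. Maximality of $L$ gives $2^{Ld}\gtrsim M$. Now apply \eqref{MC} with $g=g_L$ and $|J_*|\ge M/2$.
\end{proof}

The error $g_L-g_\rho$ may be concentrated on a small part of $\Omega$, which is why a supremum over $z$ appears. We shall control it by using convolution operators. Their symbols will be rational, and the next lemma bounds their tails.

\begin{lem}\label{lemdouble}
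For all $R\ge1$ and $T>0$, we have $G(2R,T)\lesssim G(R,T)+R^{d-1}$.
\end{lem}

\begin{proof}
If $T\ge R^m$, then $G(R,T)\gtrsim R^d$ and the claim is clear.

Let $T\le1$, and choose a unit vector $e$ with $P_m(e)\ne0$. On a line parallel to $e$, with arc length $y$, we have $p=|P_m(e)|\prod_{k=1}^m|y-r_k|$ for some $r_k\in\mathbb C$. So $q\lesssim\sum_k(1+|y-\operatorname{Re}r_k|^{2m})^{-1}$, whose integral over the line is bounded. Hence $G(2R,T)\lesssim R^{d-1}$.

For $1\le T\le R^m$ we use two facts. The volume of the fibers of a semialgebraic family of bounded sets is definable in $\mathbb R_{\rm an,exp}$ \cite{clr}, and this structure is o-minimal \cite{vdd}. So $G$ is definable, being the volume under the graph of $q$. Suppose that a definable function satisfies $1\lesssim u(R)\lesssim R^C$. It is eventually $C^1$, and $Ru'(R)/u(R)$ has a limit, which the growth bounds force to be finite. Hence $u(R)\asymp u(R/2)$ for large $R$.

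Let $T(R)$ be the smallest maximizer of $G(2R,T)/G(R,T)$ over $[1,R^m]$. The preceding observation applies to $T(R)$ and to $u(R)=G(2R,T(R))$. Since $G(R,aT)\le a^2G(R,T)$ for $a\ge1$, we get for large $R$
\[
G(2R,T(R))\lesssim u(R/2)=G(R,T(R/2))\lesssim G(R,T(R)).
\]
For bounded $R$ the ratio is bounded by compactness.
\end{proof}

The next proposition splits a function into a part computed from its source term and a part of small dimension.

\begin{pro}\label{prosplit}
For $R\ge1$ and $T>0$, there are finite-rank operators $\cB$ and $\cC$ on $L^2(\Omega)$, with $\cB$ given by a continuous map $z\mapsto\cB_z$, such that
\begin{align}
&\|f-\cB\cD f-\cC f\|\le\tfrac14R^{-s}\|f\|_s\quad\text{for all }f\in H^s(\Omega),\label{split1}\\
&\|\cB\|\le d/T,\qquad\sup_z\|\cB_z\|^2\lesssim T^{-2}\big(G(R,T)+R^{d-1}\big),\label{split2}\\
&\|\cC\|\le2,\qquad\|\cC\|_{\rm HS}^2\lesssim R^{d-1}+\min\Big\{G(R,T),\int_{\mathbb R^d}q^{2d}\,d\xi\Big\}.\label{split3}
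\end{align}
\end{pro}

\begin{proof}
Let $N=\lceil KR\rceil$, with a constant $K\ge1$ chosen below. Let $\omega(\xi)=(1+|\xi/N|^{2A})^{-1}$, with an integer $A\ge s$. By Lemma~\ref{lemdouble}, doubling $R$ multiplies $G(R,T)+R^{d-1}$ by at most a constant $C_1$. Fix $A$ with $2^{4A}>C_1$. Summing over dyadic annuli gives
\begin{equation}\label{tail}
\int_{\mathbb R^d}\omega^2q\,d\xi\lesssim G(R,T)+R^{d-1}.
\end{equation}
Define the symbols
\[
\mu_1=\omega\,\frac{P(-i\xi)}{T^2}\sum_{l=1}^dq^l,\qquad\mu_2=\omega q^d .
\]
Since $1-q=qp^2/T^2$, they satisfy
\begin{equation}\label{symb}
\mu_1P(i\xi)+\mu_2=\omega,\qquad|\mu_1|^2\le d^2T^{-2}\omega^2q .
\end{equation}
Write $\Op(\mu)$ for the Fourier multiplier with symbol $\mu$ on $\mathbb R^d$. All multipliers used here preserve real functions. The function $Q=1/\mu_2\ge1$ is an even real polynomial of degree $k=2A+2md$, and $Q\mu_1$ is a polynomial of smaller degree.

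Let $r$ be a polynomial of degree at most $N-k\deg b$, and let $u=b^kr\mathbf 1_\Omega$. The derivatives of $b^kr$ of order less than $k$ vanish on $\partial\Omega$, so $u\in H^k(\mathbb R^d)$. Thus $\Op(Q)u=\varphi\mathbf 1_\Omega$ for some $\varphi\in\cP_N$. Let $\cV$ be the space of these $\varphi$, with $\cV=\{0\}$ if $N<k\deg b$. The map $r\mapsto\varphi$ is injective because $Q\ge1$. Hence
\begin{equation}\label{codim}
\dim\cP_N-\dim\cV\lesssim N^{d-1}.
\end{equation}

For $\varphi\in\cV$ and $l=1,2$, we have $\Op(\overline{\mu_l})(\varphi\mathbf 1_\Omega)=\Op(Q\overline{\mu_l})u$. This is a differential operator of order less than $k$ applied to $u$, so it vanishes outside $\Omega$. By duality, for every $U\in L^2(\mathbb R^d)$,
\begin{equation}\label{local}
\pi_\cV\Op(\mu_l)U=\pi_\cV\Op(\mu_l)(U\mathbf 1_\Omega),
\end{equation}
where functions are restricted to $\Omega$ before being projected. Now set
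\[
\cB g=\pi_\cV\Op(\mu_1)(g\mathbf 1_\Omega),\qquad\cC f=\pi_\cV\Op(\mu_2)(f\mathbf 1_\Omega)+(\pi_{\cP_N}-\pi_\cV)f .
\]
Apply \eqref{local} to $\cD F$ and to $F$, where $F=\mathrm{Ext}\,f$. With \eqref{symb} this gives
\[
f-\cB\cD f-\cC f=(f-\pi_{\cP_N}f)+\pi_\cV\Op(1-\omega)F .
\]
By \eqref{jackson} and $0\le1-\omega\le|\xi/N|^s$, the right side has norm at most $CN^{-s}\|f\|_s$. A large $K$ gives \eqref{split1}.

Let $\check\mu_1$ be the convolution kernel of $\Op(\mu_1)$. Then $\cB_z=\pi_\cV\check\mu_1(\cdot-z)$, so $\|\cB_z\|^2\lesssim\int|\mu_1|^2$ by Plancherel's theorem. Thus \eqref{split2} follows from \eqref{tail} and \eqref{symb}. Likewise the first part of $\cC$ has norm at most $1$ and squared Hilbert--Schmidt norm $\lesssim\int\mu_2^2$. The second part is a projection whose rank is bounded by \eqref{codim}. This proves \eqref{split3}.
\end{proof}

We can now define $V$. Consider the singular value decomposition of $\mathcal L=\cB\cD|_{\cH_R}$ for the $L^2$ norms. Split $\cH_R=\cH'\oplus\cH''$, where $\cH'$ corresponds to the singular values $\ge1/4$. Let $\mathcal L^+$ be the pseudo-inverse of $\mathcal L|_{\cH'}$, and put
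\[
V=\mathcal L^+\cB .
\]
Then $\|\mathcal L^+\|\le4$, the range of $V$ lies in $\cH'$, and $V\cD f=\pi_{\cH'}f$ for $f\in\cH_R$. For $f\in\cH''$, \eqref{HR} and \eqref{split1} give $\|\cC f\|\ge\|f\|/2$. Summing over an orthonormal basis of $\cH''$, we obtain
\begin{equation}\label{dimH}
\dim\cH''\le4\|\cC\|_{\rm HS}^2 .
\end{equation}

\begin{pro}\label{proerror}
Assume \eqref{reg}. Let $1\le R\le R_n$, $T>0$, $\lambda_1=R^{-2s}$ and $\lambda_2\ge R$. For any random signed measure $\hat g$ independent of $D$, the estimator \eqref{alg} satisfies
\[
E\|\fh-f_\rho\|^2\lesssim R^{-2s}+E\|\cB(\hat g-g_\rho)\|^2+\frac{R^{d-1}+\|\cC\|_{\rm HS}^2}n .
\]
\end{pro}

\begin{proof}
In \eqref{decomp} take $f_R=\Pi_Rf_\rho$ and $f_{\widehat D}=f_R+V(\hat g-\cD f_R)\in\cH_R$. We have $\|f_\rho-f_R\|\le R^{-s}$, and both $f_R$ and $f_\rho-f_R$ lie in the unit ball of $H^s(\Omega)$. By \eqref{split1} and $\|\cC\|\le2$, it follows that $\|\cB\cD(f_\rho-f_R)\|\lesssim R^{-s}$. Hence
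\[
\|f_{\widehat D}-f_R\|^2\lesssim\Delta:=R^{-2s}+\|\cB(\hat g-g_\rho)\|^2 .
\]
Together with \eqref{HR}, this yields
\begin{equation}\label{second}
\|f_{\widehat D}-f_\rho\|^2+\lambda_1\|f_{\widehat D}-f_\rho\|_s^2+\lambda_1\|f_{\widehat D}\|_s^2\lesssim\Delta .
\end{equation}

It remains to bound the first term of \eqref{decomp}. Since $\pi_{\cH'}f_{\widehat D}=V\hat g$, the second penalty in \eqref{alg} equals $\lambda_2\|\pi_{\cH'}(f-f_{\widehat D})\|^2$. Let $A_D$ be the symmetric operator on $\cH_R$ with
\[
\langle A_Dv,v\rangle=\|v\|_D^2+\lambda_1\|v\|_s^2+\lambda_2\|\pi_{\cH'}v\|^2 .
\]
Lemma~\ref{lemA}, with the second penalty kept on both sides, gives $A_D\succeq\cA^{-1}(I+\lambda_2\pi_{\cH'})$. The normal equations give $\fh-f_{\widehat D}=S_1+S_2$, where for all $v\in\cH_R$,
\[
\langle A_DS_1,v\rangle=\frac1n\sum_i\varepsilon_iv(x_i),\qquad\langle A_DS_2,v\rangle=\langle f_\rho-f_{\widehat D},v\rangle_D-\lambda_1\langle f_{\widehat D},v\rangle_s .
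\]
Given the $x_i$, the vector $A_DS_1$ is centered with covariance at most $A_D/n$. So the conditional expectation of $\|S_1\|^2$ is at most
\[
\frac{\operatorname{Tr}A_D^{-1}}n\le\frac\cA n\Big(\dim\cH''+\frac{\dim\cH_R}{\lambda_2}\Big)\lesssim\frac\cA n\big(\|\cC\|_{\rm HS}^2+R^{d-1}\big),
\]
by \eqref{KR} and \eqref{dimH}. For $S_2$, take $v=S_2$ and use the Cauchy--Schwarz inequality, \eqref{Adef} and \eqref{second}:
\[
\cA^{-1}\|S_2\|^2\le\langle A_DS_2,S_2\rangle\le\|f_\rho-f_{\widehat D}\|_D^2+\lambda_1\|f_{\widehat D}\|_s^2\lesssim\cA\Delta .
\]
The variables $\cA$ and $\Delta$ are independent, so Lemma~\ref{lemA} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Since $\Lambda T^2=n$, Lemma~\ref{lemMC} and \eqref{split2} give
\[
E\|\cB(\hat g-g_\rho)\|^2\lesssim\frac{G(R,T)+R^{d-1}}n=I(R)+\frac{R^{d-1}}n .
\]
By \eqref{split3}, $\|\cC\|_{\rm HS}^2/n$ has the same bound. Apply Proposition~\ref{proerror}.
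\end{proof}

\subsection{Analysis of the lower bounds}

All lower bounds come from Gaussian priors. Let $(\phi_l)$ be a deterministic sequence of real functions whose norms in $H^{s+(d-1)/2}(\Omega)$ are square summable. This index exceeds $m+d/2$, so the point values below are well defined. Put $S=\sum_l\|\phi_l\|_s^2$. For a complex sequence $a\in\ell^2$, put $v_a=\sum_la_l\phi_l$ and
\[
\cost(a)=|a|^2+\sum_{i=1}^n|v_a(x_i)|^2+\tau^{-2}\sum_{j=1}^M|\cD v_a(z_j)|^2 .
\]
If $\tau=0$, the last term is $0$ when $\cD v_a$ vanishes at all nodes, and $+\infty$ otherwise. The next lemma applies to uniform, fixed and adaptive nodes.

\begin{lem}\label{lemgauss}
(i) Let $X$ be the identity or $\cD$. Consider an event of probability at least $1/2$ determined by the $x_i$, and also by the $z_j$ if these are uniform. Suppose that on this event there are sequences $a^k$ and functions $e_k$, possibly depending on all the points, such that $\sum_k|\langle u,e_k\rangle|^2\lesssim\|u\|^2$ for all $u$, and
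\[
\sum_k\frac{|\langle Xv_{a^k},e_k\rangle|^2}{\cost(a^k)}\ge\theta .
\]
Then the minimax risk for estimating $Xf_\rho$ under \eqref{reg} is $\gtrsim\theta/(1+S)$.

(ii) Let $W$ be a fixed $j$-dimensional space of real smooth functions $v$ such that $\|v\|_s^2\le K\|v\|^2$ and $\cD v$ always vanishes at the nodes. Then the minimax risk for $f_\rho$ is $\gtrsim\min\{j/n,1/K\}$.
\end{lem}

\begin{proof}
(i) Use the prior $f=\beta\sum_l\zeta_l\phi_l$, with independent standard normal $\zeta_l$ and $\beta^{-2}=48(1+S)$. Then $\Pr\{\|f\|_s>1\}\le1/48$.

First fix all the points. For $a$ of finite cost, let
\[
Z=\beta^{-1}\sum_la_l\zeta_l-\sum_iv_a(x_i)\varepsilon_i-\tau^{-1}\sum_j\cD v_a(z_j)\eta_j ,
\]
without the last sum if $\tau=0$. This Gaussian variable is uncorrelated with every $y_i$ and $w_j$, hence independent of them. It satisfies $E|Z|^2\le\beta^{-2}\cost(a)$ and $E[Z\langle Xf,e\rangle]=\langle Xv_a,e\rangle$. By the Cauchy--Schwarz inequality, the posterior variance of $\langle Xf,e\rangle$ is at least $\beta^2|\langle Xv_a,e\rangle|^2/\cost(a)$.

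Each point is selected from past data and independent randomness. Conditioning on one observation at a time therefore shows that the posterior is the same Gaussian law as if the realized points had been fixed. So on the given event, the posterior covariance of $Xf$ has trace at least $\theta'=c\beta^2\theta$.

A centered Gaussian element $Y$ has $E\|Y\|^4\le3(E\|Y\|^2)^2$. By the Paley--Zygmund inequality, $\|Y\|^2\ge E\|Y\|^2/2$ with probability at least $1/12$. By Anderson's inequality, shifting $Y$ does not lower this probability. Hence every estimator has squared error at least $\theta'/2$ with probability at least $1/24$. This happens together with $\|f\|_s\le1$ with probability at least $1/48$, which proves (i).

(ii) Let $(e_k)$ be an orthonormal basis of $W$. Take $\phi_k=e_k/\sqrt n$, and take $a^k$ with $v_{a^k}=e_k$. Then $S\le jK/n$ and $\cost(a^k)=n(1+\|e_k\|_D^2)$. By Markov's inequality, $\sum_k\cost(a^k)\lesssim nj$ with probability at least $1/2$. In that case $\sum_k1/\cost(a^k)\gtrsim j/n$, and (i) applies.
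\end{proof}

Solutions of $\cD v=0$ are invisible at the nodes. The next lemma provides enough of them.

\begin{lem}\label{lemsol}
For $R\ge1$, there is a space of real smooth solutions of $\cD v=0$, of dimension $\gtrsim R^{d-1}$, on which $\|v\|_s\lesssim R^s\|v\|$.
\end{lem}

\begin{proof}
Let $N=\lceil R\rceil$, and let $\zeta\in\mathbb C^d$ be a zero of $P$. Let $\mathcal E$ be the space of complex polynomials $r$ of degree at most $N$ with $P(\zeta+\partial)r=0$. This operator lowers degrees, so $j=\dim\mathcal E\gtrsim N^{d-1}$. Translations preserve $\mathcal E$ and do not change the top-degree part of a polynomial. They therefore act on $\mathcal E$ with determinant $1$, and so do their averages.

For a bounded nonempty open set $U$, let $\Phi(U)$ be the log-determinant of the form $\int_U|r|^2$ in a fixed basis of $\mathcal E$. Then $\Phi$ is increasing and translation invariant. If $U\cap U'\ne\emptyset$, then
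\[
\Phi(U\cup U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U'),
\]
because $\det(X+Y+Z)\det X\le\det(X+Y)\det(X+Z)$ for $X\succ0$ and $Y,Z\succeq0$.

For such a set $O$ and a vector $e$, let $\psi(y)=\Phi(O+[0,y]e)$. Apply the inequality to $O+[0,y]e$ and its translate by $e/N$. This gives $\psi(y+1/N)+\psi(y-1/N)\le2\psi(y)$ for $y\ge1/N$. Hence
\begin{equation}\label{concave}
\psi(1+1/N)-\psi(1)\le\frac{\psi(1)-\psi(0)}N\lesssim j ,
\end{equation}
provided that $O$ contains a fixed ball and $O+[0,1]e$ lies in another fixed ball. The last step holds because the $L^2$ norms of a polynomial of degree $N$ on the two balls differ by a factor of at most $e^{CN}$.

By Gagliardo's theorem \cite[Theorem~4.8]{adams}, a bounded domain with the cone property is a finite union of sets, each a union of translates of one open parallelepiped. Let $\Omega_1,\dots,\Omega_L$ be such sets for $\Omega$. Taking $e_1,\dots,e_d$ to be half the edge vectors, we can write $\Omega_i=O_i+\sum_l[0,1]e_l$ with $O_i$ open. Put $\Omega_i^+=O_i+\sum_l[0,1+1/N]e_l$. Using \eqref{concave} once in each direction gives $\Phi(\Omega_i^+)-\Phi(\Omega_i)\lesssim j$.

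Let $\chi$ be a smooth probability density supported in $\sum_l[0,1]e_l$, and let $Jr(x)=\int r(x+y/N)\chi(y)\,dy$. The form
\[
H(r)=\sum_{|\alpha|\le s}N^{-2|\alpha|}\int_{\Omega_i}|\partial^\alpha r|^2
\]
satisfies $H(Jr)\lesssim\int_{\Omega_i^+}|r|^2$. Since $\det J=1$ on $\mathcal E$, we get $\log\det H\le\Phi(\Omega_i)+Cj$. So the eigenvalues of $H$ relative to $\int_{\Omega_i}|r|^2$ are at least $1$ and have product at most $e^{Cj}$. At most $j/(2L)$ of them exceed $e^{2CL}$.

For each $i$ take the span of the other eigenvectors, and intersect these $L$ spaces. The result has dimension at least $j/2$, and on it $\|r\|_s\lesssim N^s\|r\|$. The functions $e^{\zeta\cdot x}r(x)$ satisfy the same bound and solve $\cD v=0$. Their real and imaginary parts span a real space of solutions whose complexification contains them. By the min-max principle, this real space has a subspace of dimension at least $j/2$ with the same bound.
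\end{proof}

Lemma~\ref{lemsol} with $R=R_n$ and Lemma~\ref{lemgauss}(ii) show that, for any choice of nodes,
\begin{equation}\label{floor}
\inf_{\hat f}\ \sup_{\|f_\rho\|_s\le1}E\|\hat f-f_\rho\|^2\gtrsim R_n^{-2s}.
\end{equation}
We come to the price of a finite budget. When the second-stage values are exact, we add to the prior a rough field at the scale of the node spacing, which takes the place of noise.

\begin{pro}\label{profourier}
Let $R\ge1$. Assume either (a) $\tau\ge M^{-t/d}$, with any choice of nodes, or (b) $\tau=0$ and $M\ge R^d$, with uniform nodes. Let $\Xi$ be the part of a translate of $\mathbb Z^d$ in $\{|\xi|\le R\}$, and let $0<\sigma_\xi^2\lesssim(n+\Lambda p(\xi)^2)^{-1}$ for $\xi\in\Xi$. Then the minimax risks for $f_\rho$ and for $\cD f_\rho$ are at least constant multiples of
\[
\frac{\sum_\Xi\sigma_\xi^2}{1+R^{2s}\sum_\Xi\sigma_\xi^2}\qquad\text{and}\qquad\frac{\sum_\Xi p(\xi)^2\sigma_\xi^2}{1+R^{2s}\sum_\Xi\sigma_\xi^2},
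\]
respectively.
\end{pro}

\begin{proof}
Put $e_\xi(x)=e^{i\xi\cdot x}$. Since $\Omega\subset(-\pi,\pi)^d$, Bessel's inequality gives $\sum_\Xi|\langle u,e_\xi\rangle|^2\lesssim\|u\|^2$. Include among the $\phi_l$ the functions $\sigma_\xi\cos(\xi\cdot x)$ and $\sigma_\xi\sin(\xi\cdot x)$ for $\xi\in\Xi$. They contribute $\lesssim R^{2s}\sum_\Xi\sigma_\xi^2$ to $S$, and they represent $e_\xi$ with $|a|^2=2\sigma_\xi^{-2}$.

In case (a), $\Lambda\asymp M/\tau^2$. The cost of this representation is $2\sigma_\xi^{-2}+n+Mp(\xi)^2/\tau^2\lesssim\sigma_\xi^{-2}$, and Lemma~\ref{lemgauss}(i) gives both bounds.

In case (b), let $h=\epsilon M^{-1/d}$, with a small constant $\epsilon\le1$. Then $h(1+|\xi|)\le2$ on $\Xi$. Until $\epsilon$ is fixed, constants do not depend on it. We shall correct $e_\xi$ near the nodes so that $\cD$ annihilates it there.

\emph{Clusters.} Join two nodes if their distance is at most $2h$, and call the connected components clusters. Let $k_j$ be the size of the cluster of $z_j$. If $k_j\ge k$, the graph contains a tree on $k$ nodes, one of which is $z_j$. There are $\binom{M-1}{k-1}k^{k-2}\le e^kM^{k-1}$ such trees. Each is present with probability at most $(Ch^d)^{k-1}$. Thus
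\begin{equation}\label{cluster}
\Pr\{k_j\ge k\}\le e\,(C\epsilon^d)^{k-1}.
\end{equation}

\emph{The correction.} Fix $\xi\in\Xi$ and a unit vector $\mathbf n$ with $P_m(\mathbf n)\ne0$. Let $W$ solve
\[
h^mP\Big(i\xi+\frac{\mathbf n}h\frac d{dy}\Big)W=1,\qquad W(0)=\dots=W^{(m-1)}(0)=0 .
\]
This ordinary differential equation has leading coefficient $P_m(\mathbf n)$, and its other coefficients are bounded. So $|W^{(l)}(y)|\le Ce^{C|y|}$ for $l\le s+d$. For each cluster $\Gamma$, pick a node $z_\Gamma\in\Gamma$ and put
\[
u_\Gamma(x)=h^mP(i\xi)\,e_\xi(x)\,W\Big(\frac{(x-z_\Gamma)\cdot\mathbf n}h\Big).
\]
Then $\cD u_\Gamma=\cD e_\xi$ on $\mathbb R^d$.

Let $0\le\chi\le1$ be smooth, supported in the unit ball and equal to $1$ near the origin. Define
\[
\chi_\Gamma(x)=1-\prod_{z_j\in\Gamma}\Big(1-\chi\Big(\frac{x-z_j}h\Big)\Big),\qquad u_\xi=\sum_\Gamma\chi_\Gamma u_\Gamma,\qquad v_\xi=e_\xi-u_\xi .
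\]
The $\chi_\Gamma$ have disjoint supports, and $\chi_\Gamma=1$ near the nodes of $\Gamma$. Hence $\cD v_\xi$ vanishes at every node.

If $\Gamma$ has $k$ nodes, then $|x-z_\Gamma|\le2kh$ on the support of $\chi_\Gamma$, and $|\partial^\alpha\chi_\Gamma|\le C(k/h)^{|\alpha|}$. Therefore
\begin{equation}\label{envelope}
|\partial^\alpha u_\xi|\le C\,p(\xi)\,h^{m-|\alpha|}\,U\qquad(|\alpha|\le s+d),
\end{equation}
where $U=e^{C_2k}$ within distance $h$ of a cluster of size $k$, and $U=0$ elsewhere. The function $U$ does not depend on $\xi$. For small $\epsilon$, \eqref{cluster} gives
\[
E\int_{\mathbb R^d}U^2\le CMh^d\,Ee^{2C_2k_1}\le C\epsilon^d .
\]
The $x_i$ are independent of the nodes and have a bounded density, so also $E\|U\|_D^2\le C\epsilon^d$. Hence $\int U^2+\|U\|_D^2\le C\epsilon^d$ on an event of probability at least $1/2$.

By \eqref{envelope} and $p(\xi)h^m\le C$, we have $|u_\xi|\le CU$ and $|\cD u_\xi|\le Cp(\xi)U$. Also $U\le U^2$. We can thus fix $\epsilon$ so that, on this event and for all $\xi\in\Xi$,
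\begin{equation}\label{good}
|\langle v_\xi,e_\xi\rangle|\ge\tfrac12|\Omega|,\qquad|\langle\cD v_\xi,e_\xi\rangle|\ge\tfrac12|\Omega|\,p(\xi),\qquad\|v_\xi\|_D\lesssim1 .
\end{equation}

\emph{The rough field.} Add to the $\phi_l$ the functions $\beta_k\cos(k\cdot x)$ and $\beta_k\sin(k\cdot x)$ for $k\in\mathbb Z^d$, where
\[
\beta_k^2=h^{2s+d}(1+h^2|k|^2)^{-s-d}.
\]
Their norms in $H^{s+(d-1)/2}(\Omega)$ are square summable, and they contribute $\lesssim1$ to $S$. The correction $u_\xi$ is smooth and supported in $(-\pi,\pi)^d$, so its Fourier series represents it in these functions. By Parseval's identity and \eqref{envelope}, on the event above its coefficient sequence has squared norm
\[
\lesssim h^{-2s-d}\sum_{|\alpha|\le s+d}h^{2|\alpha|}\int_{\mathbb R^d}|\partial^\alpha u_\xi|^2\lesssim h^{-2t-d}p(\xi)^2\asymp\Lambda p(\xi)^2 .
\]
Thus $v_\xi=v_a$ for a sequence with $\cost(a)\lesssim\sigma_\xi^{-2}+\Lambda p(\xi)^2+n\lesssim\sigma_\xi^{-2}$. Lemma~\ref{lemgauss}(i) and \eqref{good} give both bounds.
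\end{proof}

\begin{rmk}\label{rmkreduce}
A learner can add noise to the $w_j$ and can discard nodes. So lowering $\tau$ or raising $M$ does not increase any of our minimax risks. If $\tau<M^{-t/d}$, replacing $\tau$ by $0$ changes $\Lambda$ by a factor of at most $2$. In lower bounds we may therefore assume that $\tau\ge M^{-t/d}$ or $\tau=0$.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For the upper bound, given $R\ge1$, apply Theorem~\ref{thm1} with $\min\{R,R_n\}$. For the lower bound we claim that, for every $R\ge1$,
\begin{equation}\label{claim}
\cR(n,M,\tau)\gtrsim\min\{I(R),R^{-2s}\}.
\end{equation}
Take $\sigma_\xi^2=(n+\Lambda p(\xi)^2)^{-1}$. The average of $\sum_\Xi\sigma_\xi^2$ over the translates of $\mathbb Z^d$ is $I(R)$, so some translate gives a sum of at least $I(R)$. Proposition~\ref{profourier} then proves \eqref{claim} in its cases (a) and (b).

By Remark~\ref{rmkreduce}, only the case $\tau=0$, $M<R^d$ is left. Raise $M$ to $\lceil R^d\rceil$. The new value of $I(R)$ is $\gtrsim R^d/(n+R^{2s+d})$, so the risk is $\gtrsim\min\{R^d/n,R^{-2s}\}$. The original value of $I(R)$ is $\lesssim R^d/n$, so \eqref{claim} holds again.

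If $I(1)<1$, choose $R$ with $I(R)=R^{-2s}$. Otherwise choose $R=1$ and note that $I(1)\lesssim1$. In both cases \eqref{claim} gives $\cR\gtrsim R^{-2s}+I(R)$. Combine this with \eqref{floor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
(i) Put $r=n^{1/(2s+d)}$ and $a=\Lambda r^{2m}/n=\Lambda n^{-(2t+d)/(2s+d)}$. For $K\ge1$,
\[
r^{2s}I(Kr)=\int_{|\xi|\le K}\frac{d\xi}{1+a\,r^{-2m}p(r\xi)^2}.
\]
If $a$ is bounded along a subsequence, then $I(r)\gtrsim r^{-2s}$ along it. As $I$ is increasing, $\Psi$ is then not $o(r^{-2s})$. Now let $a\to\infty$. Since $r^{-m}p(r\xi)\to|P_m(\xi)|$, which is nonzero almost everywhere, the integral tends to $0$. So $\limsup r^{2s}\Psi\le K^{-2s}$ for every $K$.

(ii) Let $T^2=n/\Lambda$. We claim that $\Psi=O(R_n^{-2s})$ if and only if $G(R_n,T)=O(R_n^{d-1})$. One direction follows by taking $R=R_n$ in \eqref{rate}. Conversely, if $\Psi=O(R_n^{-2s})$, a near-minimizer $R$ in \eqref{rate} has $R_n=O(R)$ and $G(R,T)=O(R_n^{d-1})$. Then use monotonicity if $R\ge R_n$, and Lemma~\ref{lemdouble} otherwise.

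For an elliptic operator, $p(\xi)\asymp|\xi|^m$ for large $|\xi|$. Hence
\[
1+G\asymp1+\min\{R^d,T^{d/m}\}\quad(d<2m),\qquad1+G\asymp1+\min\{R^d,T^2R^{d-2m}\}\quad(d>2m).
\]
For transport, $G\asymp R^{d-1}\min\{R,T\}$. For the wave operator with $d\ge3$ and $T\le R^2$, integrating first in $\xi_1$ gives
\[
G\asymp\int_0^R\frac{T\varrho^{d-2}}{\varrho+\sqrt T}\,d\varrho\asymp TR^{d-2}.
\]
For the heat operator, the same step gives
\[
G\asymp T^2\int_0^R\min\Big\{\frac1{T+\varrho^2},\frac R{(T+\varrho^2)^2}\Big\}\varrho^{d-2}\,d\varrho .
\]
This has order $T^{3/2}$ if $d=2$ and $T\le R$. It has order $RT^{(d-1)/2}$ if $d\in\{3,4\}$ and $R\le T\le R^2$.

As $G$ increases with $T$, in every case $G(R_n,T)=O(R_n^{d-1})$ is equivalent to $T^2=O(R_n^\gamma)$, that is, to $\Lambda_*=O(\Lambda)$. Finally, $\Lambda\asymp\min\{M/\tau^2,M^{(2t+d)/d}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
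By \eqref{KR} and Lemma~\ref{lemMC}, the estimator $\Pi_R\hat g$ has risk $\lesssim R^{-2t}+R^d/\Lambda$. Optimizing in $R$ gives $\Lambda^{-2t/(2t+d)}$. Next take $R=n^{1/(2s+d)}$ in Theorem~\ref{thm1}, and let $u=\fh-f_\rho$. Then $E\|u\|^2\lesssim R^{-2s}$, and \eqref{HR} applied to $\fh-f_R$ gives $E\|u\|_s^2\lesssim1$. The interpolation inequality $\|u\|_m^2\lesssim R^{2m}(\|u\|^2+R^{-2s}\|u\|_s^2)$ shows that $\cD\fh$ has risk $\lesssim n^{-2t/(2s+d)}$.

For the lower bound, use Remark~\ref{rmkreduce} and let $R=\max\{n^{1/(2s+d)},\Lambda^{1/(2t+d)}\}$. If $\tau=0$ and $M<n^{d/(2s+d)}$, first raise $M$ to $\lceil n^{d/(2s+d)}\rceil$, which changes $R$ by a bounded factor. Then $R^d=M$ whenever $\tau=0$, so Proposition~\ref{profourier} applies. We may take $\sigma_\xi^2=R^{-2s-d}$, because $n+\Lambda p(\xi)^2\lesssim R^{2s+d}$ for $|\xi|\le R$. Choose the translate so that
\[
\sum_\Xi p(\xi)^2\ge\int_{|\xi|\le R}p^2\,d\xi\gtrsim R^{2m+d}.
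\]
Since $\Xi$ has $\lesssim R^d$ points, the risk is $\gtrsim R^{-2t}$.
\end{proof}

\section{Fixed and adaptive collocation nodes and their learning rates}\label{sec5}

The correction in Proposition~\ref{profourier} relies on the clusters being small, which can fail for other nodes. For an elliptic operator we can instead prescribe a source term away from the nodes and solve the equation with a gain of $m$ derivatives.

\begin{pro}\label{proell}
Let $\cD$ be elliptic and $M\ge1$. There are $\asymp M$ real smooth functions $\phi_l$ and a positive integer $j_M\asymp M$ with the following properties. All coefficient vectors satisfy
\begin{equation}\label{ell1}
\|v_a\|_s^2\lesssim|a|^2/M .
\end{equation}
For any $M$ nodes and any $1\le j\le j_M$, there is a $j$-dimensional space $W_j$ of real vectors $a$ for which $\cD v_a$ vanishes at the nodes and
\begin{equation}\label{ell2}
|a|^2\lesssim M^{1+2t/d}j^{2m/d}\|v_a\|^2 .
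\end{equation}
\end{pro}

\begin{proof}
Let $\mathcal G$ be convolution with a real fundamental solution of $\cD$. Elliptic regularity and the closed graph theorem give $\|\mathcal Gg\|_s\lesssim\|g\|_t$ for $g\in C_c^\infty(\Omega)$.

Fix a cube in $\Omega$. Let $L$ be the least integer with $2^{(L-1)d}\ge4M$, and divide the cube into $2^{Ld}$ cells of side $h\asymp M^{-1/d}$. Let $\psi_l$ be a fixed nonzero, nonnegative smooth bump, translated and dilated into the interior of the $l$-th cell. Put $\phi_l=h^t\mathcal G\psi_l$. Then $\cD v_a=h^t\sum_la_l\psi_l$, and \eqref{ell1} follows because the bumps have disjoint supports.

Let $j_M=\lceil2^{(L-2)d}/2\rceil$. Given $j\le j_M$, take the least $k\ge0$ with $\lceil2^{kd}/2\rceil\ge j$. Then $k\le L-2$ and $2^{kd}\lesssim j$. Divide the cube into $2^{kd}$ blocks. The core of a block is the concentric cube of half the side, and it is a union of cells.

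Call a cell empty if its interior contains no node. Call a block good if at least half the cells of its core are empty. The cores contain $2^{(L-1)d}\ge4M$ cells in total, so at least half the blocks are good. Choose $j$ good blocks. Let $W_j$ consist of the vectors that equal a constant $c_B$ on the empty core cells of each chosen block $B$, and vanish elsewhere. For these vectors, $\cD v_a$ vanishes at the nodes, and $h^d|a|^2\asymp2^{-kd}\sum_Bc_B^2$.

Let $\chi_B$ be a rescaled smooth cutoff, supported in the interior of $B$ and equal to $1$ on its core. Put $\chi=\sum_Bc_B\chi_B$. Integration by parts gives
\[
h^{t+d}|a|^2\asymp\langle\cD v_a,\chi\rangle=\langle v_a,P(-\partial)\chi\rangle\lesssim\|v_a\|\,2^{km}h^{d/2}|a| ,
\]
which is \eqref{ell2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
(i) Uniform nodes are an admissible choice, so $\cR^{\rm ad}\lesssim\Psi$. If $\tau\ge M^{-t/d}$, the lower bound of Theorem~\ref{thm2} used only \eqref{floor} and case (a) of Proposition~\ref{profourier}. Both hold for adaptive nodes. By Remark~\ref{rmkreduce}, it remains to treat an elliptic $\cD$ with $\tau=0$, so that $\Lambda=M^{1+2t/d}$.

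Suppose first that $M\ge n^{d/(2s+d)}$, which implies $M\ge R_n^{d-1}$. Use the functions of Proposition~\ref{proell}, for which $S\lesssim1$ by \eqref{ell1}. Lemma~\ref{lemA} with $\lambda_1=R_n^{-2s}$ gives $\cA\lesssim1$ with probability at least $1/2$. On this event, whatever the nodes are, every $a\in W_j$ satisfies
\[
\cost(a)\lesssim|a|^2+n\|v_a\|^2+R_n^{d-1}\|v_a\|_s^2\lesssim\big(n+\Lambda j^{2m/d}\big)\|v_a\|^2 .
\]
Since $a\mapsto v_a$ is injective on $W_j$, we can choose $a^j\in W_j$ successively so that the functions $e_j=v_{a^j}$ are orthonormal. Lemma~\ref{lemgauss}(i), \eqref{floor} and ellipticity give
\[
\cR^{\rm ad}\gtrsim\frac1n+\sum_{j\le j_M}\frac1{n+\Lambda j^{2m/d}}\gtrsim I(M^{1/d}).
\]
Moreover $I(M^{1/d})\gtrsim M/(n+M^{1+2s/d})\gtrsim M^{-2s/d}$. Taking $R=M^{1/d}$ in \eqref{rate} and using \eqref{floor} again, we get $\cR^{\rm ad}\gtrsim\Psi$. If $M<n^{d/(2s+d)}$, raise it to $\lceil n^{d/(2s+d)}\rceil$. The same bounds then give $\cR^{\rm ad}\gtrsim n^{-2s/(2s+d)}$, and $\Psi\lesssim n^{-2s/(2s+d)}$ always holds.

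(ii) Put $k=(nM^{-2t/d})^{d/(2m+d)}$, so that $k/n=(n^mM^t)^{-2/(2m+d)}$. We begin with the upper bound. On a bounded Lipschitz domain with $t>d/2$, there are $M$ nodes and a linear reconstruction from the values at them whose $L^2$ error is $\lesssim M^{-t/d}\|g\|_t$ for all $g\in H^t(\Omega)$ \cite{novak}. Use the reconstruction of $g_\rho$ as $\hat g$ in \eqref{alg}. Ellipticity gives $\int q^{2d}\,d\xi\lesssim1+T^{d/m}$. Propositions~\ref{prosplit} and~\ref{proerror} therefore yield
\[
E\|\fh-f_\rho\|^2\lesssim R^{-2s}+\frac{M^{-2t/d}}{T^2}+\frac{R^{d-1}+\min\{R^d,T^{d/m}\}}n .
\]
The choice $R=R_n$, $T=k^{m/d}$ gives $R_n^{-2s}+k/n$. The choice $R=n^{1/(2s+d)}$, $T=R^s$ gives $n^{-2s/(2s+d)}$.

For the lower bound, fix the nodes, so that the spaces $W_j$ are deterministic. By \eqref{ell1}, \eqref{ell2} and Lemma~\ref{lemgauss}(ii), the risk is
\[
\gtrsim\min\big\{j/n,\ M^{-2t/d}j^{-2m/d}\big\}\qquad(1\le j\le j_M).
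\]
Suppose that $M\ge n^{d/(2s+d)}$, which means $k\le M$. If $k\ge1$, choose $j\asymp k$ to get the bound $k/n$. If $k<1$, then $k/n\le R_n^{-2s}$ and \eqref{floor} suffices. If $M<n^{d/(2s+d)}$, add nodes until there are $\lceil n^{d/(2s+d)}\rceil$, at which point $k/n\asymp n^{-2s/(2s+d)}$. Together with \eqref{floor}, this proves (ii).
\end{proof}

\section{Conclusion}\label{sec6}

We treated collocation as a second sampling stage and placed it in the second penalty of a multi-penalty scheme. This led to the minimax rate of physics-informed regression in both sample sizes, for every constant-coefficient equation and every second-stage noise level in $[0,1]$. The rate determines when collocation helps and how many nodes replace full knowledge of the equation. For elliptic equations, uniform random nodes are optimal among all adaptive rules, and with exact evaluations they need a smaller budget than any fixed set.

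Some questions are not settled here. For non-elliptic equations with $\tau<M^{-t/d}$, the matching lower bound covers uniform nodes only, and nodes aligned with the characteristics may do better. Our estimator uses $s$ and $\tau$, and we have not shown that the simpler scheme \eqref{plain} attains the same rate. Variable coefficients and general Lipschitz boundaries would require a replacement for Proposition~\ref{prosplit}.

\end{document}
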